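\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{method}{Method}

\begin{document}

\title{The Double-Layer Equation on Surfaces of Bounded Geometry: A Rank Obstruction for Direct Solvers and a Nearly Linear Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Double-Layer Equation on Surfaces of Bounded Geometry}
\institute{}
\maketitle

\begin{abstract}
We study how the cost of solving the three-dimensional Laplace double-layer equation depends on the shape of the boundary. Our surfaces have a connected exterior, are uniformly smooth and separated at unit scale, and are otherwise arbitrary. We write $N$ for area plus diameter. Linear-complexity direct solvers expect the inverse to have low-rank far-field blocks. We show that, up to polylogarithmic terms, these ranks are bounded below by the number of exterior channels that cross a cluster, and above by twice a count of low Neumann eigenvalues. On some surfaces of genus zero, even a left preconditioner with residual $1/6$ has a far-field block of rank at least $cN^{2/3}$. Adding a single layer to the representation removes the obstruction on every surface in the class. We then solve the unmodified equation without compressing its inverse, using a factorization that reduces it to two sparse graph Laplacians. The discretization must satisfy an explicit accuracy condition, which high-order Galerkin methods meet with $O(N^{1+\tau})$ unknowns for any $\tau>0$. After a randomized precomputation, the solver reaches accuracy $\epsilon$ with $O(\log^2N\log(N/\epsilon))$ layer potential evaluations and nearly linear additional work. Its constants do not depend on the global shape, the topology or the condition number.
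\end{abstract}

\section{Introduction}

Boundary integral methods turn a Laplace problem into a dense linear system on a surface. The Fast Multipole Method (FMM)~\cite{GR} applies the matrix in nearly linear time, but iterative solvers slow down when the surface has long cavities or narrow gaps. Such geometries are a principal reason for using direct solvers. On simple surfaces, recursive skeletonization~\cite{MR,HG} factors a system with $n$ unknowns in $O(n^{3/2})$ operations. Fikl and Kl\"ockner~\cite{FK} adapted it to Quadrature by Expansion (QBX)~\cite{QBX} and gave an error model for the compression. Their cost estimate is conditional on the ranks that occur. So are the linear-complexity method to which they point~\cite{HY} and its relatives~\cite{CMZ,MHDY}; see~\cite{MO} for a survey. The faster methods rest on the expectation that inversion does not greatly increase the rank of well-separated interactions.

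On a fixed geometry, this expectation has rigorous support. Bebendorf and Hackbusch~\cite{BH} treated finite element matrices. Faustmann, Melenk and Praetorius treated Galerkin matrices of the single-layer and hypersingular operators~\cite{FMP1,FMP2}. Hauck, Ma and Peterseim~\cite{HMP} recently obtained the conjectured approximation rate for local solutions of elliptic equations. The constants in these results depend on the domain or on the ellipticity ratio. They therefore leave open the case in which $n$ is large because the surface is complicated.

We ask whether the standard second-kind equation can be solved in nearly linear time uniformly over such surfaces, and whether compressing its inverse can achieve this. For surfaces that are uniformly smooth and separated at unit scale, with area plus diameter equal to $N$, we prove the following.
\begin{itemize}
\item The far-field ranks of the inverse are governed by the domain complementary to the one in which the Dirichlet problem is posed. Each channel of that domain contributes to the rank, and its low Neumann eigenvalues give an upper bound (Theorem~\ref{thm:rank}).
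\item The rank expectation is false uniformly in the geometry. Ranks of order $N^{2/3}$ occur on topological spheres, already at the accuracy of a preconditioner (Corollary~\ref{cor:bores}).
\item A second-kind equation with an added single layer has an inverse with far-field ranks $O(\log^3(N/\epsilon))$ on every surface in the class (Theorem~\ref{thm:rank}).
\item Every sufficiently resolved discretization of the unmodified equation can be solved with polylogarithmically many layer potential evaluations and nearly linear additional work (Theorem~\ref{thm:cost}). To our knowledge, no bound of this kind that is uniform in the geometry was known for this equation.
\end{itemize}

Several tools are borrowed. The upper bounds combine the nested Caccioppoli estimates of~\cite{BH} with a determinant argument of Li and Wang~\cite{LW}, also used in~\cite{HMP}. The use of Rellich identities follows~\cite{Ver}, and the comparison of Dirichlet energies with graph energies goes back at least to~\cite{Kan}. Combined representations are classical; see~\cite{MB} for their use on slender bodies. Nearly linear graph Laplacian solvers are due to Spielman and Teng~\cite{ST}, and were applied to volume finite elements in~\cite{BHV}. Here the graphs are coarse, and all accuracy comes from the layer potentials.

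Section~\ref{sc:prelim} fixes the setting, and Section~\ref{sc:schemes} constructs the solver. Section~\ref{sc:estimates} states and proves the estimates. Section~\ref{sc:examples} applies them to specific geometries, and Section~\ref{sc:conclusions} discusses their limits.

\section{Preliminaries}\label{sc:prelim}

Let $\Omega=\Omega^-\subset\R^3$ be a bounded open set with smooth boundary $\Sigma$, exterior normal $\mathbf n$ and connected exterior $\Omega^+$. With $G(x,y)=1/(4\pi|x-y|)$, the layer potentials are
\[
\mathcal S\sigma(x)=\int_\Sigma G(x,y)\sigma(y)\,dS_y,\qquad
\mathcal D\sigma(x)=\int_\Sigma \partial_{\mathbf n_y}G(x,y)\sigma(y)\,dS_y .
\]
We write $S$ and $D$ for the corresponding operators on $\Sigma$. The representation $u=\mathcal D\sigma$ for the interior Dirichlet problem leads to
\begin{equation}\label{eq:bie}
A\sigma=f,\qquad A:=-\tfrac12I+D .
\end{equation}
The operator $A$ is invertible on $L^2(\Sigma)$, and its adjoint is the usual operator for the exterior Neumann problem. The representation $u=\mathcal S\sigma-\mathcal D\sigma$ leads to the second-kind operator
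\[
B:=S-A=\tfrac12I-D+S .
\]
Unmarked norms and inner products of functions on $\Sigma$ are those of $L^2(\Sigma)$, as are unmarked operator norms. We write $H^j=H^j(\Sigma)$.

\subsection{Surfaces of Bounded Geometry}

\begin{definition}[Admissible Surface]
Fix numbers $\kappa_1,\kappa_2,\dots$. The surface $\Sigma$ is admissible if each of its points is touched by an open unit ball contained in $\Omega^-$ and by one contained in $\Omega^+$, and if the $j$-th derivatives of $\mathbf n$ along $\Sigma$ are bounded by $\kappa_j$. Its size is $N:=|\Sigma|+\diam\Sigma$.
\end{definition}

The unit of length is thus the smallest feature size. For connected $\Sigma$, the size $N$ is comparable to the number of unit panels. Throughout, $\Sigma$ is admissible. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the $\kappa_j$ and on any displayed subscript. For positive operators, $\asymp$ compares quadratic forms.

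Two standard facts~\cite{McL} hold with uniform constants, because they are proved in charts of a fixed size with bounded overlap. First, the traces $H^1(\Omega^\pm)\to H^{1/2}$ have norm at most $C$ and have right inverses of norm at most $C$. Reflection across $\Sigma$, followed by a cutoff, extends $v\in H^1(\Omega^+)$ linearly to $\tilde v\in H^1(\R^3)$. The support grows by at most one, and
\begin{equation}\label{eq:ext}
\|\nabla\tilde v\|^2_{L^2(\R^3)}\le C\big(\|\nabla v\|_{L^2(\Omega^+)}^2+\|v\|_{L^2(\Sigma)}^2\big).
\end{equation}
Second, cutting off the kernel of $K\in\{S,D\}$ smoothly at a small fixed distance gives $K=K_0+K_1$, where for all integers $j$
\begin{equation}\label{eq:split}
\|K_0\|_{H^j\to H^{j+1}}\le C_j,\qquad
\|K_1\|_{H^{-j}\to H^j}\le C_jN,\qquad \|D_0\|\le\tfrac14 .
\end{equation}
The middle bound holds because every derivative of the kernel of $K_1$ is bounded. In particular, $\|A\|+\|S\|\le CN$.

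\subsection{Dirichlet-to-Neumann Maps}

Let $u^\pm$ be the harmonic extensions of $g$ to $\Omega^\pm$, with $u^+$ decaying at infinity, and set $\Lambda^\pm g=\mp\partial_{\mathbf n}u^\pm$. These operators are self-adjoint with domain $H^1$, and $\langle\Lambda^\pm g,g\rangle=\|\nabla u^\pm\|^2_{L^2(\Omega^\pm)}$. The operator $\Lambda:=\Lambda^+$ is invertible. Green's formula and the jump relations give~\cite{McL}
\begin{equation}\label{eq:green}
u^\pm=\mathcal S\Lambda^\pm g\pm\mathcal Dg,\qquad A=-S\Lambda,\qquad S^{-1}=\Lambda^++\Lambda^- .
\end{equation}
With suprema over smooth functions of bounded support, we also have
\begin{equation}\label{eq:dual}
\langle S\phi,\phi\rangle=\sup_v\frac{\langle\phi,v\rangle^2}{\|\nabla v\|^2_{L^2(\R^3)}},\qquad
\langle \Lambda^{-1}\phi,\phi\rangle=\sup_v\frac{\langle\phi,v\rangle^2}{\|\nabla v\|^2_{L^2(\Omega^+)}} .
\end{equation}

\subsection{Far-Field Blocks and Channels}

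Let $Q$ be a closed cube of side $s\ge1$, and let $tQ$ be the concentric cube of side $ts$. The \emph{far-field block} of an operator $X$ on $L^2(\Sigma)$ is
\[
X_Q:=\one_Q\,X\,\one_{\R^3\setminus3Q}.
\]
We write $\rank_\epsilon$ for the number of singular values greater than $\epsilon$. Multipole expansions show that $\rank_\epsilon A_Q$ is polylogarithmic in $N/\epsilon$. Two geometric quantities will control the blocks of $A^{-1}$.

\begin{definition}[Channels]
The wall $\Gamma$ of a connected component of $\Omega^+\cap\operatorname{int}(9Q)$ is the part of $\Sigma\cap\operatorname{int}(9Q)$ that borders it. For $0<\beta\le1$, the component is a $\beta$-channel if $|\Gamma\cap Q|\ge\max(1,\beta^2|\Gamma|)$. The number of $\beta$-channels is $\nu_\beta(Q)$.
\end{definition}

Every component with wall area at least one in $Q$ is an $N^{-1/2}$-channel. A straight tube that crosses $9Q$ through $Q$, parallel to an edge, is a $\frac13$-channel.

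\begin{definition}[Eigenvalue Count]
We write $\mathcal N_Q(\lambda)$ for the number of eigenvalues not exceeding $\lambda$ of the form $\int_{\Omega^+}|\nabla v|^2$, relative to $\int_{\Omega^+}v^2$, on the functions in $H^1(\Omega^+)$ that vanish outside $3Q$. The boundary condition on $\Sigma$ is thus of Neumann type.
\end{definition}

\subsection{Approximate Gaussian Elimination}

\begin{theorem}[Kyng and Sachdeva \cite{KS}]\label{thm:ks}
Let $L$ be the Laplacian of a connected weighted graph with $e$ edges, and let $0<\gamma<1/2$. A randomized algorithm computes, in expected time $e\log^{O(1)}(e/\gamma)$, a sparse Cholesky factorization of a matrix $\tilde L$ such that $\frac12L\preceq\tilde L\preceq\frac32L$ with probability at least $1-\gamma$.
\end{theorem}

A \emph{grounded} Laplacian is obtained by fixing some vertex values at zero. Merging those vertices reduces it to the case above. With $O(\log(1/\epsilon))$ steps of iterative refinement, one then applies a symmetric approximation of its inverse with relative error $\epsilon$. Operation counts refer to exact arithmetic.

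\section{Schemes for Coupling Layer Potentials with a Graph Solver}\label{sc:schemes}

By~\eqref{eq:green}, we have $B=S(I+\Lambda)$. This gives the factorization
\begin{equation}\label{eq:factor}
-A=BT=(I+S)\,U\,T,\qquad U:=(I+S)^{-1}B,\qquad T:=(I+\Lambda^{-1})^{-1}.
\end{equation}
The outer factors are self-adjoint and positive, and $\|T\|\le1$. We will show that they contain all of the ill-conditioning, and that each has a sparse model. The factor $I+S$ describes diffusion in free space. The factor $T$ describes diffusion in $\Omega^+$ with insulating walls.

\subsection{Graph Construction}

Place the origin on $\Sigma$, and set $\varrho=2\diam\Sigma$ and $d(x)=\max(1,\dist(x,\Sigma))/100$.

\begin{method}[Graph Model]\label{mm:graph}
For $\Theta\in\{\R^3,\Omega^+\}$, choose points $z_a\in\Theta$ with $|z_a|\le3\varrho$, and let $\Ball_a$ be the ball about $z_a$ of radius $d_a=d(z_a)$. Require that the $\Ball_a$ cover $\overline\Theta\cap\{|x|\le2\varrho\}$ and that the balls $\frac1{100}\Ball_a$ are disjoint. Join $a$ and $b$ when $2\Ball_a$ meets $2\Ball_b$. Let $L_\Theta$ be the grounded Laplacian with
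\[
y^TL_\Theta y=\sum_{\text{edges }ab}\min(d_a,d_b)(y_a-y_b)^2,\qquad y_a=0\ \text{ if }|z_a|\ge\varrho .
\]
Partition $\Sigma$ into possibly empty sets $\Sigma_a\subset2\Ball_a$, and define
\[
(\Pi\phi)_a=\int_{\Sigma_a}\phi\,dS,\qquad M_\Theta:=I+\Pi^*L_\Theta^{-1}\Pi .
\]
\end{method}

One may take for $z_a$ the leaf centers of an octree that is refined until each box has side at most $d/10$ at its center. Since $d$ is $\frac1{100}$-Lipschitz, neighboring balls have comparable radii, degrees are bounded, and $2\Ball_b\subset7\Ball_a$ for each edge $ab$. There are $O(N)$ vertices at each dyadic value of $d$, so there are $O(N\log N)$ edges. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
M_\Theta^{-1}=I-\Pi^*(L_\Theta+\Pi\Pi^*)^{-1}\Pi .
\end{equation}
Here $\Pi\Pi^*=\operatorname{diag}(|\Sigma_a|)$, so $L_\Theta+\Pi\Pi^*$ is again a grounded Laplacian.

\subsection{Discretization}

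Divide $\Sigma$ into patches of diameter at most $1/100$, and choose the sets $\Sigma_a$ as unions of patches. Let $V_h\subset L^2(\Sigma)$ have dimension $n$ and contain the indicator function of each patch. We assume that it has an orthonormal basis of functions supported on single patches. Matrices $A_h$ and $S_h$ act on $V_h$, and are extended by $-\frac12I$ and $0$ on $V_h^\perp$.

\begin{definition}[Resolved Discretization]\label{def:resolved}
The pair $(A_h,S_h)$ is $\delta$-resolved if $\|RER'\|\le\delta$ for $E\in\{A_h-A,\,S_h-S\}$ and all $R,R'\in\{I,A^{-1},T^{-1}\}$.
\end{definition}

Although $A^{-1}$ and $T^{-1}$ can be large, they amplify only smooth functions. Appendix~\ref{ax:grid} uses this to show that high-order Galerkin matrices are resolved with $n\le C_{\tau,\delta}N^{1+\tau}$, for any $\tau>0$.

\subsection{Nested Solver}

Replacing each factor in~\eqref{eq:factor} by its model need not give a preconditioner for the product. We invert the factors one at a time instead. For an operator $Z$ and a positive definite $W$, set
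\[
\operatorname{Inv}(Z,W):=\omega\sum_{j=0}^{t-1}(I-\omega WZ^*WZ)^j\,WZ^*W .
\]
This operator and its adjoint are applied with $O(t)$ products with $Z$, $Z^*$ and $W$.

\begin{method}[Nested Solve]\label{mm:solve}
With $B_h=S_h-A_h$, define
\begin{align*}
Y_1&=\operatorname{Inv}(I+S_h,\ M_{\R^3}^{-1}), & t&=O(\log N),\\
Y_2&=\operatorname{Inv}(Y_1B_h,\ I), & t&=O(\log N),\\
Y_3&=\operatorname{Inv}(-Y_2Y_1A_h,\ M_{\Omega^+}), & t&=O(\log(N/\epsilon)).
\end{align*}
Given $f\in V_h$, return $Yf$, where $Y=-Y_3Y_2Y_1$. The step size $\omega$ is a small constant. The graph systems are solved to accuracy $N^{-C}$ using Theorem~\ref{thm:ks} and~\eqref{eq:woodbury}. None of the $Y_i$ is formed explicitly.
\end{method}

\section{Estimates of Rank and Cost}\label{sc:estimates}

We state the results first. The first of them bounds the far-field ranks of the inverse from both sides.

\begin{theorem}\label{thm:rank}
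Let $\Sigma$ be admissible, let $Q$ be a cube of side $s\ge1$, let $0<\epsilon<1$, and set $m=\log(N/\epsilon)$.
\begin{enumerate}
\item[(a)] If $0<\beta\le1$ and $X$ is a bounded operator with $\|I-XA\|\le\beta/2$, then
\[
\rank X_Q\ge\nu_\beta(Q)-C\log^2N .
\]
The same lower bound holds for $\rank_\epsilon(A^{-1})_Q$ when $\epsilon\le c\beta/N$.
\item[(b)] We have $\rank_\epsilon(A^{-1})_Q\le2\,\mathcal N_Q(Cm^2/s^2)+Cm^3$.
\item[(c)] We have $\|B^{-1}\|\le C$ and $\rank_\epsilon(B^{-1})_Q\le Cm^3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bores}
For suitable fixed $\kappa_j$, there are admissible surfaces of genus zero, with $N\to\infty$, on which every $X$ with $\|I-XA\|\le1/6$ has a far-field block of rank at least $cN^{2/3}$. If such an $X$ is a product of $J$ operators whose far-field blocks all have rank at most $r$, with $r\ge1$, then
\[
rJ^4\ge cN^{2/3}.
\]
Both statements hold, with exponent $1/2$ in place of $2/3$, for a second family whose area in every ball of radius $t$ is at most $Ct^2$.
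\end{corollary}

The corollary excludes explicit hierarchical inverses of polylogarithmic rank, and also products of polylogarithmically many such factors. Method~\ref{mm:solve} is not subject to this obstruction.

\begin{theorem}\label{thm:cost}
There is $\delta>0$, depending only on the $\kappa_j$, with the following property. Let $\Sigma$ be admissible, let $(A_h,S_h)$ be $\delta$-resolved, and let the graphs of Method~\ref{mm:graph} be given. A randomized precomputation of expected cost $N\log^{O(1)}N$ succeeds with probability at least $1-1/N$. When it succeeds, Method~\ref{mm:solve} satisfies
\[
\|Y-A_h^{-1}\|\le\epsilon
\]
for any prescribed $0<\epsilon<1$. Applying $Y$ or $Y^*$ takes
\[
O\big(\log^2N\,\log(N/\epsilon)\big)
\]
products with $A_h$, $S_h$ and their transposes. The expected number of other operations is $(n+N)\log^{O(1)}N\cdot\log(N/\epsilon)$.
\end{theorem}

When the products are evaluated by an FMM with precomputed near-field quadrature, the total cost is nearly linear in $n$. Both theorems rely on the following description of~\eqref{eq:factor}.

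\begin{proposition}\label{prop:factors}
We have
\[
\|U\|+\|U^{-1}\|\le C,\qquad I+S\asymp M_{\R^3},\qquad T^{-1}\asymp M_{\Omega^+}.
\]
Moreover, $\|B^{-1}\|\le C$ and $\|T^{-1}\|+\|A^{-1}\|\le CN^3$.
\end{proposition}

The next four subsections prove the proposition and the two theorems. The corollary is proved in Section~\ref{sc:examples}.

\subsection{Uniform Bounds for the Factors}

\emph{The middle factor.} Extend $\mathbf n$ to a vector field $V$ that is supported within distance $1/2$ of $\Sigma$ and has $C^1$ norm at most $C$. For harmonic $u$,
\[
\big|\operatorname{div}\big(V|\nabla u|^2-2(V\cdot\nabla u)\nabla u\big)\big|\le C|\nabla u|^2 .
\]
Integrating over $\Omega^\pm$ with $u=u^\pm$ gives
\[
\big|\,\|\nabla_\Sigma g\|^2-\|\Lambda^\pm g\|^2\big|\le C\langle\Lambda^\pm g,g\rangle\le C\|\Lambda^\pm g\|\,\|g\| .
\]
Since $\Lambda^\pm\ge0$, it follows that
\begin{equation}\label{eq:rellich}
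\|(I+\Lambda^\pm)g\|\asymp\|g\|+\|\Lambda^\pm g\|\asymp\|g\|_{H^1}.
\end{equation}

We claim that the same holds with $S^{-1}$ in place of $\Lambda^\pm$. The upper bound follows from~\eqref{eq:green} and~\eqref{eq:rellich}. For the lower bound, put $\phi=S^{-1}g$ and $u=\mathcal S\phi$. Let $\Ball$ be a ball of radius $1/4$ centered on $\Sigma$, and write $u=u_0+w$ with $u_0=\mathcal S(\one_{2\Ball}\phi)$. The local mapping properties of the single layer give
\[
\|\nabla_\Sigma u_0\|_{L^2(\Sigma\cap\Ball)}+\|\nabla u_0\|_{L^2(2\Ball)}\le C\|\phi\|_{L^2(\Sigma\cap2\Ball)} .
\]
The function $w$ is harmonic in $2\Ball$, so $\sup_\Ball|\nabla w|\le C\|\nabla w\|_{L^2(2\Ball)}$. Summing squares over a cover with bounded overlap yields
\[
\|\nabla_\Sigma g\|^2\le C\big(\|\phi\|^2+\|\nabla u\|_{L^2(\R^3)}^2\big)=C\big(\|\phi\|^2+\langle\phi,g\rangle\big),
\]
which proves the claim. Thus $I+\Lambda$ and $I+S^{-1}$ are both uniform isomorphisms from $H^1$ to $L^2(\Sigma)$. Since $U^*=(I+\Lambda)(I+S^{-1})^{-1}$, the bounds on $U$ and $U^{-1}$ follow.

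\emph{The outer factors.} If $7\Ball_a$ meets $\Sigma$, then $d_a=1/100$, and it meets a single, almost flat sheet. Hence $\Theta\cap7\Ball_a$ is either a ball or the part of a ball, containing its center, on one side of such a sheet. These sets are star-shaped with respect to balls of comparable radius. They therefore satisfy uniform scaled Poincar\'e and trace inequalities, and they have bounded overlap.

Given a smooth $v$ of bounded support, multiply it by a cutoff that equals one for $|x|\le0.6\varrho$ and zero for $|x|\ge0.9\varrho$. By Hardy's inequality in $|x|>\varrho/2$, its energy grows by at most a constant factor. Let $y_a$ be the mean of the product over $\Theta\cap\Ball_a$. This vanishes at grounded vertices, and the local inequalities give
\begin{equation}\label{eq:sample}
y^TL_\Theta y+\|v-\Pi^*y\|^2\le C\|\nabla v\|^2_{L^2(\Theta)} .
\end{equation}
Conversely, let $\theta_a$ be a partition of unity on $\overline\Theta\cap\{|x|\le2\varrho\}$, with $\theta_a$ supported in $2\Ball_a$ and $|\nabla\theta_a|\le C/d_a$. Given $y$, put $v=\sum_by_b\theta_b$, extended by zero. On $2\Ball_a$, within the covered set, $v-y_a=\sum_b(y_b-y_a)\theta_b$, and only neighbors of $a$ contribute. Therefore
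\begin{equation}\label{eq:interp}
\|\nabla v\|^2_{L^2(\Theta)}+\|v-\Pi^*y\|^2\le C\,y^TL_\Theta y .
\end{equation}
Combining~\eqref{eq:sample} and~\eqref{eq:interp}, we find
\[
\|\phi\|^2+\sup_v\frac{\langle\phi,v\rangle^2}{\|\nabla v\|^2_{L^2(\Theta)}}
\asymp\|\phi\|^2+\sup_y\frac{\langle\phi,\Pi^*y\rangle^2}{y^TL_\Theta y}
=\langle M_\Theta\phi,\phi\rangle .
\]
By~\eqref{eq:dual}, these are the two stated equivalences.

Since $\Theta$ is connected, each vertex is joined to a grounded vertex by a path of $O(N\log N)$ edges, all of weight at least $1/100$. The Cauchy--Schwarz inequality along these paths gives $\|L_\Theta^{-1}\|\le C(N\log N)^2$. Hence $\|T^{-1}\|\le CN^3$. Finally, $B^{-1}=U^{-1}(I+S)^{-1}$ and $A^{-1}=-T^{-1}B^{-1}$. This proves Proposition~\ref{prop:factors}.\qed

\subsection{Lower Bounds from Channels}

The idea is that a density which is constant on each wall produces a right-hand side that is locally harmonic, across $\Sigma$. A few linear conditions make this right-hand side negligible near $Q$, so the density has to be recovered from the far field.

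Let $\mathcal C_1,\dots,\mathcal C_\nu$ be the $\beta$-channels. Choose a smooth $0\le\chi\le1$, supported in $\operatorname{int}(9Q)$, with $\chi=1$ on $8Q$ and $|\nabla\chi|\le C/s$. For $\alpha\in\R^\nu$, set
\[
w_\alpha=\chi\sum_j\alpha_j\one_{\mathcal C_j}\quad\text{in }\Omega^+ .
\]
This function is smooth up to $\Sigma$, and we call its trace $\psi_\alpha$. The walls are disjoint, so
\begin{equation}\label{eq:mass}
\|\one_Q\psi_\alpha\|\ge\max\big(|\alpha|,\ \beta\|\psi_\alpha\|\big).
\end{equation}
For $x\in\Omega$, the divergence theorem in $\Omega^+$ gives
\[
\mathcal D\psi_\alpha(x)=F_\alpha(x):=-\int_{\Omega^+}\nabla w_\alpha(y)\cdot\nabla_yG(x,y)\,dy .
\]
The gradient of $w_\alpha$ is bounded by $C|\alpha|/s$ and vanishes outside $9Q\setminus8Q$. Hence $F_\alpha$ is continuous on $\R^3$, bounded by $C|\alpha|$, and harmonic in the ball of radius $4s$ about the center of $Q$. Taking the interior limit gives $A\psi_\alpha=F_\alpha|_\Sigma$.

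Require that the spherical harmonic coefficients of $F_\alpha$ of degree less than $q$, about the center of $Q$, vanish. These are $q^2$ linear conditions on $\alpha$. The cube $3Q$ lies in the ball of radius $2.6s$, so
\[
\sup_{3Q}|F_\alpha|\le C|\alpha|\sum_{l\ge q}(2l+1)\,0.65^l\le C\,0.7^q|\alpha| .
\]
The hypothesis and Proposition~\ref{prop:factors} give $\|X\|\le2\|A^{-1}\|\le CN^3$. We now use the identity
\[
X_QA\psi_\alpha=\one_Q\psi_\alpha-\one_Q(I-XA)\psi_\alpha-\one_QX\one_{3Q}A\psi_\alpha .
\]
Together with~\eqref{eq:mass}, it implies
\[
\|X_QA\psi_\alpha\|\ge\big(\tfrac12-CN^{7/2}\,0.7^q\big)\|\one_Q\psi_\alpha\| .
\]
The factor in parentheses is positive for some $q\le C\log N$. The map $\alpha\mapsto X_QA\psi_\alpha$ is then injective on a space of dimension at least $\nu-q^2$.

For the last assertion of (a), let $X$ be $A^{-1}$ with the singular values of $(A^{-1})_Q$ that do not exceed $\epsilon$ removed. Then $\|I-XA\|\le CN\epsilon\le\beta/2$. This proves Theorem~\ref{thm:rank}(a).\qed

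\begin{remark}
The proof also applies to Nystr\"om solvers, including those based on QBX. Measure norms and wall areas with positive quadrature weights of total mass $O(N)$. It is enough that the matrix $X$ has norm polynomial in $N$ and recovers each smooth density $\psi_\alpha$, from the samples of $A\psi_\alpha$, with relative error at most $\beta/2$. The constant in (a) then also depends on that polynomial.
\end{remark}

\subsection{Upper Bounds from Local Solutions}

Consider the form $a(u,v)=\int_\Theta\nabla u\cdot\nabla v+\eta\int_\Sigma uv$ on a space $\mathcal H$, in three cases:
\[
\begin{array}{llll}
\text{Dirichlet:} & \Theta=\Omega^-, & \mathcal H=H^1_0(\Omega^-), & \eta=0;\\
\text{Neumann:} & \Theta=\Omega^+, & \mathcal H=H^1(\Omega^+), & \eta=0;\\
\text{Robin:} & \Theta=\Omega^+, & \mathcal H=H^1(\Omega^+), & \eta=1.
\end{array}
\]
Let $\mathcal N(\lambda)$ count the eigenvalues up to $\lambda$ of $a$, relative to $L^2(\Theta)$, on the elements of $\mathcal H$ that vanish outside $3Q$. In the Neumann case, $\mathcal N=\mathcal N_Q$. In the other two cases, extend by zero or by~\eqref{eq:ext}, and compare with the Dirichlet eigenvalues of the cube $5Q$. The min--max principle gives
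\begin{equation}\label{eq:weyl}
\mathcal N(\lambda)\le C(s^2\lambda)^{3/2}\qquad\text{(Dirichlet and Robin cases).}
\end{equation}

Call $u$ a \emph{local solution} on a cube $Q''\subset3Q$ if two conditions hold: $\chi u\in\mathcal H$ for every Lipschitz $\chi$ supported in $Q''$, and $a(u,v)=0$ for every $v\in\mathcal H$ supported in $Q''$. Testing with $v=\chi^2u$ gives
\begin{equation}\label{eq:cacc}
a(\chi u,\chi u)=\int_\Theta u^2|\nabla\chi|^2 .
\end{equation}
We abbreviate $\|u\|_{Q'}=\|u\|_{L^2(\Theta\cap Q')}$.

\begin{lemma}\label{lem:det}
Let $Q'\subset Q''\subset3Q$ be concentric cubes whose boundaries are at least $s/10$ apart, and let $p\ge1$ be an integer. Let $\mathcal W$ be a finite-dimensional space of local solutions on $Q''$, with $\|u\|_{Q'}>2^{-p}\|u\|_{Q''}$ for all nonzero $u\in\mathcal W$. Then $\dim\mathcal W\le2\,\mathcal N(1600p^2/s^2)$.
\end{lemma}

\begin{proof}
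Let $k=\dim\mathcal W\ge1$, $\lambda=1600p^2/s^2$ and $k_0=\mathcal N(\lambda)$. Choose equally spaced cubes $Q'=Q_0\subset\dots\subset Q_{2p}=Q''$. The quadratic forms $e_j(u)=\|u\|^2_{Q_j}$ are positive definite on $\mathcal W$ and increase with $j$.

Take $\chi=1$ on $Q_j$, supported in $Q_{j+1}$, with $|\nabla\chi|\le20p/s$. On a subspace of $\mathcal W$ of codimension at most $k_0$, the function $\chi u$ is orthogonal to the first $k_0$ eigenfunctions. There~\eqref{eq:cacc} gives
\[
e_j(u)\le\lambda^{-1}a(\chi u,\chi u)\le\tfrac14e_{j+1}(u).
\]
Thus all eigenvalues of $e_j$ relative to $e_{j+1}$ are at most one, and at least $k-k_0$ of them are at most $1/4$. Multiplying the determinant ratios, we obtain
\[
4^{-pk}<\frac{\det e_0}{\det e_{2p}}\le4^{-2p(k-k_0)},
\]
so $k<2k_0$.\qed
\end{proof}

\emph{Splitting the inverse.} For $\eta\in\{0,1\}$, equation~\eqref{eq:green} gives
\[
(\eta S-A)^{-1}=I+(\Lambda+\eta)^{-1}(\Lambda^--\eta).
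\]
Let $\chi$ be a smooth cutoff that equals one on $2Q$, is supported in $2.2Q$, and has bounded derivatives. Let $f$ be smooth and supported outside $3Q$; such functions are dense among the inputs of the far-field block. The block maps $f$ to $F_1f+F_2f$, where
\[
F_1f=\one_Q(\Lambda+\eta)^{-1}\chi\Lambda^-f,\qquad
F_2f=\one_Qg,\qquad g=(\Lambda+\eta)^{-1}\big((1-\chi)\Lambda^-f-\eta f\big).
\]
Let $u^-$ be the harmonic extension of $f$ to $\Omega^-$, and let $u^+$ be that of $g$ to $\Omega^+$. Then $u^-$ is a Dirichlet local solution on $3Q$. Since $(\Lambda+\eta)g$ vanishes on $2Q$, the function $u^+$ is a local solution on $2Q$, of Neumann type if $\eta=0$ and of Robin type if $\eta=1$.

\emph{Bounds on the input side.} We may assume that $Q$ meets $\Sigma$ and that $s\le N$, since otherwise the block vanishes. Proposition~\ref{prop:factors}, estimate~\eqref{eq:rellich} and duality give
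\[
\|\Lambda^\pm\|_{L^2\to H^{-1}}\le C,\qquad\|(\Lambda+\eta)^{-1}\|_{H^{-1}\to L^2}\le CN^3 .
\]
The maps $\mathcal S:H^{-1}\to L^2(3Q)$ and $\mathcal D:L^2(\Sigma)\to L^2(3Q)$ have norm at most $N^C$. Indeed, their adjoints are the two traces of the Newton potential, which maps $L^2(3Q)$ into $H^2$ of a ball of radius $CN$ with norm at most $N^C$. The representation in~\eqref{eq:green} now yields
\begin{equation}\label{eq:in}
\|u^-\|_{3Q}+\|u^+\|_{2Q}\le N^C\|f\| .
\end{equation}

\emph{Bounds on the output side.} For $v\in H^1(\Omega^-)$, we have $\langle\chi\Lambda^-f,v\rangle=\int_{\Omega^-}\nabla u^-\cdot\nabla(\chi v)$. With~\eqref{eq:cacc}, this gives
\[
\|\chi\Lambda^-f\|_{H^{-1/2}}\le C\|\nabla u^-\|_{2.2Q}\le C\|u^-\|_{2.4Q}.
\]
For $F_2$, apply the trace inequality and~\eqref{eq:cacc} to $u^+$ times a cutoff that equals one on $Q$. We conclude that
\begin{equation}\label{eq:out}
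\|F_1f\|\le CN^3\|u^-\|_{2.4Q},\qquad\|F_2f\|\le C\|u^+\|_{1.5Q}.
\end{equation}

\emph{Counting singular values.} Suppose that $\|F_if\|>\frac\epsilon2\|f\|$ for all nonzero $f$ in a finite-dimensional space. By~\eqref{eq:in} and~\eqref{eq:out}, the corresponding local solutions form a space of the same dimension, to which Lemma~\ref{lem:det} applies with some $p\le Cm$. By~\eqref{eq:weyl}, we get $\rank_{\epsilon/2}F_1\le Cm^3$, and the same bound for $F_2$ when $\eta=1$. When $\eta=0$, we get $\rank_{\epsilon/2}F_2\le2\,\mathcal N_Q(Cm^2/s^2)$. Finally,
\[
\rank_\epsilon(F_1+F_2)\le\rank_{\epsilon/2}F_1+\rank_{\epsilon/2}F_2 .
\]
With Proposition~\ref{prop:factors}, this proves Theorem~\ref{thm:rank}(b) and (c).\qed

\subsection{Cost of the Nested Solver}

Write $\hat Z=W^{1/2}ZW^{1/2}$. Summing the geometric series gives
\begin{equation}\label{eq:richardson}
Z^{-1}-\operatorname{Inv}(Z,W)=W^{1/2}(I-\omega\hat Z^*\hat Z)^t\hat Z^{-1}W^{1/2}.
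\end{equation}
If $\|\hat Z\|+\|\hat Z^{-1}\|\le C$ and $\omega$ is a sufficiently small constant, this has norm at most $C\|W\|e^{-ct}$. We verify this condition at each stage.

\emph{The discrete factors.} Put $E_A=A_h-A$, $E_S=S_h-S$ and $E_B=E_S-E_A$. For small $\delta$, Proposition~\ref{prop:factors} gives $\|(I+S_h)^{-1}\|+\|B_h^{-1}\|\le C$. Define $U_h=(I+S_h)^{-1}B_h$ and $T_h=-B_h^{-1}A_h$. Then
\begin{gather}
\|(I+S)^{-1/2}E_S(I+S)^{-1/2}\|\le\delta,\label{eq:s1}\\
\|U_h-U\|=\|(I+S_h)^{-1}(E_B-E_SU)\|\le C\delta .\label{eq:s2}
\end{gather}
Since $A+BT=0$, we have $T_h-T=-B_h^{-1}(E_A+E_BT)$. Insert $B_h^{-1}=B^{-1}(I-E_BB_h^{-1})$ and $T^{-1}B^{-1}=-A^{-1}$ to obtain
\[
T^{-1}(T_h-T)T^{-1}=A^{-1}(I-E_BB_h^{-1})(E_AT^{-1}+E_B).
\]
By Definition~\ref{def:resolved}, the norm of this operator is at most $3\delta+C\delta^2$. As $\|T\|\le1$,
\begin{equation}\label{eq:s3}
\|T^{-1/2}(T_h-T)T^{-1/2}\|\le C\delta .
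\end{equation}

\emph{The three stages.} Fix $\delta$ sufficiently small. The spectra of the $M_\Theta$ lie in $[1,CN^3]$, so graph solves of accuracy $N^{-C}$ preserve the equivalences of Proposition~\ref{prop:factors}.

By~\eqref{eq:s1}, the first stage has $\|\hat Z\|+\|\hat Z^{-1}\|\le C$. With $t=O(\log N)$, the operator $Y_1$ is within $\delta N^{-4}$ of $(I+S_h)^{-1}$.

Hence $Z_2=Y_1B_h$ is within $C\delta$ of $U$, by~\eqref{eq:s2}. With $t=O(\log N)$, the operator $Y_2$ is within $\delta N^{-4}$ of $Z_2^{-1}$. Since $Z_2^{-1}Y_1=B_h^{-1}$, this gives
\[
\|Y_2Y_1-B_h^{-1}\|\le C\delta N^{-4}.
\]

It follows that $Z_3=-Y_2Y_1A_h$ is within $C\delta N^{-3}$ of $T_h$. By~\eqref{eq:s3} and $\|T^{-1}\|\le CN^3$, we have $\|T^{-1/2}Z_3T^{-1/2}-I\|\le C\delta$. Since $M_{\Omega^+}\asymp T^{-1}$, the third stage satisfies the condition as well. Finally, $A_h^{-1}=-Z_3^{-1}Y_2Y_1$ exactly, so~\eqref{eq:richardson} gives
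\[
\|Y-A_h^{-1}\|\le\|Y_3-Z_3^{-1}\|\,\|Y_2Y_1\|\le CN^3e^{-ct}.
\]
Only the outermost count depends on $\epsilon$. Multiplying the three counts gives the stated number of products. Each product is accompanied by $O(n)$ vector operations and $O(1)$ graph solves. Theorem~\ref{thm:ks}, with $\gamma=1/(2N)$ for each graph, bounds the cost of these solves and of the precomputation. This proves Theorem~\ref{thm:cost}.\qed

\section{Examples}\label{sc:examples}

\subsection{A Block with Many Bores}

We now prove Corollary~\ref{cor:bores}. Let $\ell$ be a large integer, and let $Q$ have side $s=10\ell$. Start from the solid cube $11Q$. From its top face, drill an $\ell\times\ell$ array of vertical bores of radius $2$ and spacing $10$, which pass through $Q$ and end at the bottom face of $10Q$. Round all edges and corners with fixed smooth profiles. The resulting surface has genus zero, is admissible with $\kappa_j$ independent of $\ell$, and has $N\asymp\ell^3$.

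Each bore is a $\frac13$-channel. Theorem~\ref{thm:rank}(a) therefore gives
\[
\rank X_Q\ge\ell^2-C\log^2\ell\ge cN^{2/3}
\]
whenever $\|I-XA\|\le1/6$.

Suppose that $X=X_1\cdots X_J$. We may assume $J\le s$, since otherwise $J^4\ge cN^{2/3}$. Let $P_i$ denote multiplication by the indicator of $Q_i=(1+2i/J)Q$. Inserting $P_i+(I-P_i)$ after each factor in turn gives
\[
X_Q=\sum_{i=1}^J(P_0X_1)\cdots(P_{i-2}X_{i-1})\,\big[P_{i-1}X_i(I-P_i)\big]\,X_{i+1}\cdots X_J(I-P_J).
\]
The cube $Q_{i-1}$ is a union of at most $27J^3$ cubes $Q'$ of side $s/J\ge1$, each with $3Q'\subset Q_i$. Each bracket thus has rank at most $27J^3r$, and $\rank X_Q\le27J^4r$.

For the second family, use a plate of dimensions $11s\times10\times11s$, centered on $Q$, with a single row of $\ell$ such bores. Then $N\asymp\ell^2$ and $\nu_{1/3}(Q)\ge\ell$. The surface lies in a slab of fixed thickness, which gives the area bound. This proves Corollary~\ref{cor:bores}.\qed

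The example also gives a statement about matrices. If $A_h$ is $\delta$-resolved with $\delta$ small, then $A_h^{-1}A=(I+A^{-1}E_A)^{-1}$ is close to $I$. Hence $\|I-XA_h\|\le1/12$ implies $\|I-XA\|\le1/6$. For the Galerkin matrices of Appendix~\ref{ax:grid} on the block, every such approximate inverse has a far-field block of rank at least $c_\tau n^{2/(3+3\tau)}$. For the same Dirichlet problem on the same surface, the ranks of $B^{-1}$ are polylogarithmic.

\subsection{High Aspect Ratios with Few Channels}

A large aspect ratio does not by itself produce large ranks. Suppose that $\Omega^+\cap3Q$ can be partitioned into $J$ pieces, each a bi-Lipschitz image, with a fixed constant, of a convex set of diameter at most $c\lambda^{-1/2}$. The Poincar\'e constant of a convex set is bounded in terms of its diameter alone~\cite{PW,Beb}. Imposing zero mean on each piece shows that $\mathcal N_Q(\lambda)\le J$.

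If $\Omega^+\cap3Q$ consists of a bounded number of straight tubes or slots, then cutting by a grid of spacing $cs/m$ gives $J=O(m^3)$. Theorem~\ref{thm:rank}(b) gives ranks $O(m^3)$, however long and thin these parts are.

For the block above and $m\le cs$, cutting each bore into $O(m)$ segments gives ranks $O(m\ell^2+m^3)$. At tolerance $\epsilon=cN^{-1}$, the upper and lower bounds thus agree up to one logarithm.

\section{Conclusions}\label{sc:conclusions}

The inverse of the double-layer operator contains the solution operator of a Neumann problem in the complementary domain. Each insulated channel of that domain carries one independent quantity over a long distance. Low-rank compression of the inverse therefore cannot be nearly linear uniformly in the geometry. For the Dirichlet problem, adding a single layer makes the walls absorbing and restores polylogarithmic ranks. When the equation has to be kept, two graph Laplacians account for all of its ill-conditioning and lead to a nearly linear solver.

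The results have the following limits. The lower bound concerns families of surfaces, and does not contradict linear scaling under refinement of a fixed surface. It does not cover triangular factors applied by sequential substitution, or clusterings that are not based on spatial proximity. The upper rank bounds are proved for the operators, rather than for particular Nystr\"om matrices. The solver is a nested iteration with fixed counts, and we have not measured its constants. Graded discretizations, and the corresponding questions for Stokes flow, remain open here.

\appendix
\section{Resolution with Grid Size}\label{ax:grid}

Let $P$ be the orthogonal projection onto the piecewise polynomials of degree less than $k$, in local graph coordinates, on $O(N/h^2)$ shape-regular patches of diameter comparable to $h$. With $P^\perp=I-P$, we have $\|P^\perp\|_{H^j\to L^2}\le C_kh^j$ for $0\le j\le k$.

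\begin{proposition}
Let $k\ge2$, $A_h=-\frac12I+PDP$ and $S_h=PSP$. If $h^{k-1}N^7\le1$, then $(A_h,S_h)$ is $C_kh$-resolved. In particular, for any $\delta>0$ there is a $\delta$-resolved pair with $n\le C_{k,\delta}N^{1+14/(k-1)}$.
\end{proposition}

\begin{proof}
Say that $R$ has type $(i,b)$ if $R=R_0+R_1$, where $\|R_0\|_{H^j\to H^{j+i}}\le C_j$ and $\|R_1\|_{H^{-j}\to H^j}\le C_jN^b$ for all integers $j$. Types add under composition. By~\eqref{eq:split}, $S$ and $D$ have type $(1,1)$.

The operator $A_0=-\frac12I+D_0$ satisfies $\|A_0^{-1}\|\le4$. The identities
\[
A_0^{-1}=-2I+2D_0A_0^{-1}=-2I+2A_0^{-1}D_0
\]
bound $A_0^{-1}$ on every $H^j$, by induction upwards and downwards. Next,
\[
A^{-1}=A_0^{-1}-A_0^{-1}D_1A_0^{-1}+A_0^{-1}D_1A^{-1}D_1A_0^{-1}.
\]
Since $\|A^{-1}\|\le CN^3$, this shows that $A^{-1}$ has type $(0,5)$. Hence $T^{-1}=I-A^{-1}S$ has type $(0,6)$.

If $R$ has type $(i,b)$ with $i\in\{0,1\}$ and $b\le7$, then approximation and duality give
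\[
\|P^\perp R\|+\|RP^\perp\|\le C_k(h^i+h^kN^7)\le C_kh^i .
\]
For $K\in\{S,D\}$ and $R,R'$ as in Definition~\ref{def:resolved}, write
\begin{align*}
R(PKP-K)R'={}&(RP^\perp)(P^\perp K)(P^\perp R')-(RP^\perp)(P^\perp KR')\\
&-(RKP^\perp)(P^\perp R').
\end{align*}
In each term, the factor containing $K$ has norm at most $C_kh$, and the other factors have norm at most $C_k$. Taking $h=c_{k,\delta}N^{-7/(k-1)}$ gives the last assertion.\qed
\end{proof}

Further errors of norm $c\delta N^{-6}$ in $A_h$ and $S_h$ increase the resolution parameter by at most $\delta$. Any quadrature and fast summation scheme of that accuracy may therefore be used to apply them.

\end{document}
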